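# LEAST-SQUARES TRAINING OF LINEAR GRAPH NEURAL NETWORKS: ETH-TIGHT BOUNDS IN THE WALK RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ganian, Rocton and Wietheger showed that linearly-activated graph neural networks can be trained in polynomial time if the fit must be exact and all layers have the same dimension. We determine how far this result extends under the squared loss. Either assumption can be removed alone, but removing both makes training NP-hard on paths. The complexity is governed by the walk rank $\kappa$ of the graph, which for sum aggregation is its number of main eigenvalues. We compute the optimal error, up to a tolerance given in binary, in time $L^{\mathcal O(\kappa^2)}$, where $L$ is the input length. Our main result is a matching lower bound under the Exponential Time Hypothesis. It holds on disjoint copies of *every* fixed graph of sufficiently large walk rank, and it uses unbounded layer dimensions and an exponentially small tolerance. For sum aggregation, we also show that a hereditary graph class admits polynomial-time training to such a tolerance if and only if its walk rank is bounded, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Our results for spectral aggregation assume bounded degree.

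## 1 INTRODUCTION

Linear activation is the simplest case in the complexity theory of neural network training. Fitting a fully connected linear network by least squares amounts to reduced-rank regression, which a singular value decomposition solves at every depth and for all layer dimensions (Izenman, 1975; Baldi & Hornik, 1989). The known hardness result for linear networks relies on a specially designed wiring (Abrahamsen et al., 2021; see also Brand et al., 2023).

Linear graph neural networks (GNNs) have appeared to be just as benign. For bias-free models, gradient flow reaches a global optimum under suitable conditions (Xu et al., 2021; Patel et al., 2025), and the NP-hardness results for GNN training use non-linear activations (Kiani et al., 2024; Ganian et al., 2025). For linear GNNs with biases, Ganian et al. (2025) gave two algorithms. Their Theorem 10 takes polynomial time, but requires an exact fit and equal dimensions on all layers. Their Corollary 6 has neither restriction, but its running time has exponent $\mathcal O(d\Delta_{\max}^2)$ for depth $d$ and maximum dimension $\Delta_{\max}$.

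In this article, we show that both $d$ and $\Delta_{\max}$ can be replaced by a single invariant of the graph once a tolerance is allowed. We also show that the resulting exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).

MODEL AND FORMALIZATION. Each layer of a linear GNN multiplies the features by an *aggregation matrix* $S$ determined by the graph, applies a weight matrix, and adds the same bias at every vertex. A bias that is followed by $j$ further layers reaches the vertices with intensities $S^j\mathbf 1$. We call

$$\kappa=\dim\operatorname{span}\{\mathbf 1,S\mathbf 1,S^2\mathbf 1,\dots\}$$

the *walk rank*. For SUM aggregation, it is the number of *main eigenvalues*, that is, adjacency eigenvalues whose eigenspace is not orthogonal to $\mathbf 1$ (Hagos, 2002). It equals 1 on regular graphs, and on all graphs under MEAN aggregation. Taking disjoint copies of a graph, which models many training samples on one network, does not change it.

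Even on edgeless graphs, the optimal squared error is a sum of eigenvalues and is usually irrational. Our main algorithm therefore solves the *gap version* of training, which allows an additive tolerance written in binary. Our lower bounds hold for the gap version, and hence also for the ordinary decision problem.

RESULTS AND TECHNICAL CONTRIBUTION. We write Lin-GNNT for the training problem and $L$ for the input length. Our main result is the following.

**Theorem 1.** *Assume ETH. There are constants $c>0$ and $\kappa_0$ such that the following holds for SUM and SPECTRAL aggregation and every graph $G$ of walk rank $\kappa\ge\kappa_0$. The gap version of Lin-GNNT with $L_2$ error on disjoint copies of $G$ cannot be solved in time $\mathcal O(L^{c\kappa^2})$. This holds even if all vertices are labeled, the depth is at most $\kappa+1$, and the hidden layers have only two different dimensions.*

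The proof has three parts.

1. We show that training amounts to minimizing a sum of eigenvalues of $C+Z\Pi Z^\top$. The matrices $C$ and $Z$ are large and given, while the unknown $\Pi$ is an orthogonal projection of order at most $\kappa$.
2. We show that, up to scale and shift, such an eigenvalue sum can imitate *any* sum of univariate polynomials in quantities $a^\top\Pi a$. This is the central step. It lets a projection of constant order face an arbitrarily complicated objective.
3. We store a truth assignment in the digits of $\Theta(\kappa^2)$ entries of $\Pi$, and verify it using such polynomials.

Several ingredients come from earlier work. The first step passes through linear optimization over nested subspaces, whose algebraic complexity was studied by Friedman & Hoşten (2025). Quadratic optimization over projections and flags of unbounded order is known to be NP-hard (Lai et al., 2024; 2025), whereas our projection has fixed order. The second step uses the classical perturbation determinant (Kato, 1966). The third adapts the grouping and routing method for ETH lower bounds (Marx, 2010; Curticapean et al., 2025).

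Three further results complete the picture. For SPECTRAL aggregation, they assume bounded degree.

**Supplementary Result 1.** The gap version can be solved in time $L^{\mathcal O(\kappa^2)}$, for every depth and all dimensions. It is also polynomial-time solvable if all hidden layers have the same dimension, so the two dimensions in Theorem 1 are necessary.

**Supplementary Result 2.** Training is NP-hard on paths under SUM and SPECTRAL aggregation. Under SUM aggregation, the gap version is polynomial-time solvable on a hereditary class precisely when the class has bounded walk rank, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

**Supplementary Result 3.** Without any tolerance, training takes polynomial time if the fit must be exact, or if no hidden layer is narrower than the output layer.

## 2 PRELIMINARIES

We use the model of Ganian et al. (2025), written in matrix form. Let $\mathcal G=(\mathcal V,\mathcal E)$ have adjacency matrix $\boldsymbol A$, and let $\boldsymbol D$ be the diagonal matrix of closed-neighborhood sizes. For SUM, MEAN and SPECTRAL aggregation, respectively, $S$ is

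$$\boldsymbol A+I,\qquad \boldsymbol D^{-1}(\boldsymbol A+I),\qquad \boldsymbol D^{-1/2}(\boldsymbol A+I)\boldsymbol D^{-1/2}.$$

Given dimensions $\Delta_0,\dots,\Delta_d$ and data $H^{(0)}=X\in\mathbb Q^{|\mathcal V|\times\Delta_0}$, the network computes

$$H^{(\ell)}=S H^{(\ell-1)}W^{(\ell)}+\mathbf 1B^{(\ell)}\qquad(\ell\in[d]),$$

where $W^{(\ell)}\in\mathbb R^{\Delta_{\ell-1}\times\Delta_\ell}$ and $B^{(\ell)}\in\mathbb R^{1\times\Delta_\ell}$. Layers $1,\dots,d-1$ are *hidden*. The $L_2$ error is $\|H^{(d)}_{\mathcal Y}-Y\|_F^2$, where $\mathcal Y$ is the set of labeled vertices and the rows of $Y$ are their labels. We write OPT for its minimum over all weights and biases; Proposition 2 shows that it is attained.

---

**Lin-GNNT with $L_2$ error**

**Input:** A graph $\mathcal G$, dimensions $\Delta$, rational data $X$, a set $\mathcal Y$ with rational labels $Y$, and a rational bound $t$.

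**Question:** Is $\mathrm{OPT}\le t$?

---

In the *gap version*, the input also contains a rational $\varepsilon>0$, and we are promised that $\mathrm{OPT}\le t$ or $\mathrm{OPT}\ge t+\varepsilon$. Numbers are written in binary, and running times count bit operations.

Whenever we use SPECTRAL aggregation, we assume a constant bound on the degree. This is automatic for paths and for copies of a fixed graph. The entries of $S$ then lie in a fixed number field, so exact linear algebra takes polynomial time with an exponent independent of the bound.

For a symmetric matrix $A$, let $\sigma_j(A)$ be the sum of its $j$ smallest eigenvalues. By Ky Fan's principle, it is the minimum of $\operatorname{tr}(PA)$ over orthogonal projections $P$ of rank $j$. We write $\mathrm{Gr}_k$ for the set of orthogonal projections of rank $k$ in $\mathbb R^{2k\times 2k}$.

By a *formula* we mean a CNF formula in which each clause has between one and three literals and each variable occurs between one and three times. Satisfiability of formulas is NP-hard (Tovey, 1984). Under ETH, there is an $s_0>0$ such that it cannot be decided in time $\mathcal O(2^{s_0n})$ for $n$ variables. This follows from the Sparsification Lemma (Impagliazzo et al., 2001) and the usual splitting of variables.

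## 3 RELATION TO LOW-RANK APPROXIMATION

We first eliminate the weights and biases. Put $m=\Delta_d$ and $r_\ell=\min_{\ell\le j\le d}\Delta_j$ for $\ell\in[d]$. A *flag* is a chain of subspaces $U_1\subseteq\dots\subseteq U_d=\mathbb R^m$ with $\dim U_\ell=r_\ell$. We denote the orthogonal projection onto $U_\ell$ by $P_\ell$. Any chain with dimensions at most $r_\ell$ can be enlarged to a flag by working downwards from $\ell=d$.

Let $K_\ell\subseteq\mathbb R^{\mathcal Y}$ be spanned by the restrictions of $S^j\mathbf 1$ for $0\le j\le d-\ell$. For $\ell=1$, also include the restricted columns of $S^dX$. Set $K_{d+1}=\{0\}$. Let $O_\ell$ be the orthogonal projection onto $K_\ell\cap K_{\ell+1}^\perp$, and put

$$Y_\ell=O_\ell Y,\qquad e_0=\Big\|Y-\sum_\ell Y_\ell\Big\|_F^2.$$

These objects are computable in polynomial time.

**Proposition 2.** $\mathrm{OPT}=e_0+\min_{\text{flags}}\sum_{\ell=1}^d\|Y_\ell(I-P_\ell)\|_F^2$.

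*Proof.* Let $T_\ell=W^{(\ell+1)}\cdots W^{(d)}$, with $T_d=I$. Unrolling the layers gives

$$H^{(d)}=S^dXM+\sum_{\ell=1}^dS^{d-\ell}\mathbf 1\,c_\ell,\qquad M=W^{(1)}T_1,\quad c_\ell=B^{(\ell)}T_\ell.$$

The row spaces of the $T_\ell$ form a chain with dimensions at most $r_\ell$. Hence there is a flag such that the rows of $M$ lie in $U_1$ and each $c_\ell$ lies in $U_\ell$.

Conversely, suppose that $M,c_1,\dots,c_d$ and a flag have this property. Choose $T_\ell\in\mathbb R^{\Delta_\ell\times m}$ with row space $U_\ell$, taking $T_d=I$. The equations $T_{\ell-1}=W^{(\ell)}T_\ell$ for $\ell\geq 2$, $M=W^{(1)}T_1$ and $c_\ell=B^{(\ell)}T_\ell$ can then be solved for the weights and biases.

Since the $K_\ell$ decrease and the $U_\ell$ increase, the outputs on $\mathcal Y$ that belong to a fixed flag form the linear space

$$\sum_\ell K_\ell\otimes U_\ell=\bigoplus_\ell\,(K_\ell\cap K_{\ell+1}^\perp)\otimes U_\ell.$$

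The projection of $Y$ onto this space is $\sum_\ell Y_\ell P_\ell$, which gives the formula. The minimum exists because the set of flags is compact. $\square$

Call a layer $\ell$ *intermediate* if $r_1<r_\ell<m$ and $O_\ell\ne0$. Let $\ell_1<\dots<\ell_h$ be the intermediate layers. For $\ell\ge2$, each $O_\ell$ has rank at most 1, and these ranks sum to $\dim K_2\le\kappa$. Thus $h\le\kappa$, and we can write $Y_{\ell_i}^\top Y_{\ell_i}=z_iz_i^\top$. Define

$$Z=(z_1,\dots,z_h)\in\mathbb R^{m\times h},\qquad C=\sum_{\ell:\,r_\ell=r_1}Y_\ell^\top Y_\ell.$$

Let $\Omega$ be the set of orthogonal projections $\Pi\in\mathbb R^{h\times h}$ such that, for each $i$, the first $i$ columns of $I-\Pi$ have rank at most $r_{\ell_i}-r_1$.

**Proposition 3.** $\mathrm{OPT}=e_0+\min_{\Pi\in\Omega}\sigma_{m-r_1}(C+Z\Pi Z^\top)$.

*Proof.* Fix $U_1$ and put $\bar Z=(I-P_1)Z$. In Proposition 2, the layers with $r_\ell=r_1$ contribute $\operatorname{tr}((I-P_1)C)$, and all other non-intermediate layers contribute zero. The least contribution of the intermediate layers is the minimum of $\|\bar Z-Z'\|_F^2$, where $Z'$ has columns in $U_1^\perp$ and its first $i$ columns have rank at most $r_{\ell_i}-r_1$ for each $i$.

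For every $\Pi\in\Omega$, the matrix $Z'=\bar Z(I-\Pi)$ is admissible. Conversely, given an admissible $Z'$, let $I-\Pi$ project onto its row space. Then $I-\Pi$ and $Z'$ have the same kernel, so $\Pi\in\Omega$. Moreover, $\bar Z(I-\Pi)$ is at least as close to $\bar Z$ as $Z'$ is. The least contribution is therefore

$$\min_{\Pi\in\Omega}\|\bar Z\Pi\|_F^2=\min_{\Pi\in\Omega}\operatorname{tr}\big((I-P_1)Z\Pi Z^\top\big).$$

Now minimize over $P_1$ using Ky Fan's principle. $\square$

## 4 A LOWER BOUND QUADRATIC IN THE WALK RANK

A *ridge polynomial* is a function $p(\Pi)=\sum_i f_i(a_i^\top\Pi a_i)$ on $\mathrm{Gr}_k$. Here $a_i\in\mathbb Q^{2k}$ has norm at most 1, and $f_i$ is a rational univariate polynomial given by its full list of coefficients. Note that $a_i^\top\Pi a_i\in[0,1]$. We begin by expressing satisfiability in this form.

**Lemma 4.** *Given a formula with $n$ variables and an integer $k\ge1$, one can compute a ridge polynomial $p$ on $\mathrm{Gr}_k$ in time $(nk2^{n/k^2})^{\mathcal O(1)}$ such that $\min p\le2$ if the formula is satisfiable, and $\min p\ge7$ otherwise.*

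*Proof.* **Placing the formula in a grid.** We assign each variable to a row and each clause to a column of a $k\times k$ grid. An occurrence of a variable in a clause is placed in the corresponding cell.

Distribute the variables evenly, so that each row receives at most $3\lceil n/k\rceil$ occurrences. Let $w=\lfloor 9\lceil n/k\rceil/k\rfloor+1$, and call a cell *full* once it holds at least $w$ occurrences. Each row always has fewer than $k/3$ full cells. We can thus assign the clauses one at a time, each to a column in which none of its at most three rows has a full cell. Every cell ends up with at most $w+2$ occurrences.

Put $b=2^{w+2}=2^{\mathcal O(n/k^2+1)}$. We represent the truth values of the occurrences in cell $(i,j)$ by the bits of an integer $x_{ij}\in\{0,\dots,b-1\}$.

**Tests.** A *test* is a condition $\alpha^\top x\beta\in A$, with $\alpha,\beta\in\mathbb Z^k$ and $\emptyset\ne A\subseteq\{0,\dots,b^3-1\}$. We use three kinds.

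- For each cell, we test that $x_{ij}\in\{0,\dots,b-1\}$.
- For a variable in row $i$, let $j_1,j_2,j_3$ be the distinct columns holding its occurrences. We test that $x_{ij_1}+bx_{ij_2}+b^2x_{ij_3}$ encodes equal truth values for these occurrences. Terms are omitted if there are fewer columns.
- For a clause, we combine its at most three cells, which share a column, in the same way. We test that the clause is satisfied.

There are $s\le k^2+4n$ tests. Each has $\|\alpha\|,\|\beta\|\le2b^2$ and $|\alpha_i\beta_j|\le b^2$. Some matrix passes all tests if and only if the formula is satisfiable.

Let $g(x)$ be the sum of $\operatorname{dist}(\alpha^\top x\beta,A)$ over all tests. If the formula is unsatisfiable, then

$$g(x)\ge b^{-2}\quad\text{for all }x\in\mathbb R^{k\times k}.\tag{1}$$

Indeed, round each entry of $x$ to a nearest element of $\{0,\dots,b-1\}$, and let $\xi$ be the sum of the absolute changes. The cell tests contribute $\xi$ to $g(x)$. The rounded matrix fails some other test, which contributes at least $\max(0,1-b^2\xi)$. This gives (1).

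**Passing to projections.** Let $\eta=1/(64sk^2b^8)$, and write $\Pi\in\mathrm{Gr}_k$ as

$$\Pi=\begin{pmatrix}I-E&\eta x\\ \eta x^\top&E'\end{pmatrix}.$$

The matrices $E$ and $E'$ are positive semidefinite. They have the same trace $\zeta$ because $\operatorname{tr}\Pi=k$. For each test, put

$$v=\frac{(\alpha,\beta)^\top\Pi(\alpha,\beta)-\|\alpha\|^2}{2\eta}=\alpha^\top x\beta+\frac{\beta^\top E'\beta-\alpha^\top E\alpha}{2\eta}.$$

Then $|v-\alpha^\top x\beta|\le2b^4\zeta/\eta$. Consequently, the function $q(\Pi)=\sum_{\text{tests}}\operatorname{dist}(v,A)+2sb^4\zeta/\eta$ satisfies

$$g(x)\le q(\Pi)\le g(x)+4sb^4\zeta/\eta.$$

If the formula is unsatisfiable, (1) yields $8b^2q\ge8$ everywhere.

If it is satisfiable, take a matrix $x$ that passes all tests and a singular value decomposition $\eta x=\sum_{i=1}^k\mu_iy_iy_i'^\top$. As $\mu_i\le\eta kb\le1/2$, there are angles $\varphi_i\in[0,\pi/4]$ with $\sin\varphi_i\cos\varphi_i=\mu_i$. The projection onto the span of the vectors $(\cos\varphi_i\,y_i,\ \sin\varphi_i\,y_i')$ has upper right block $\eta x$, and

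$$\zeta=\sum_i\sin^2\varphi_i\le2\sum_i\mu_i^2\le2\eta^2k^2b^2.$$

At this projection, $8b^2q\le64sk^2b^8\eta=1$.

**Passing to polynomials.** The trace $\zeta$ is a sum of diagonal entries of $\Pi$, and so is already a ridge polynomial. Each term $8b^2\operatorname{dist}(v,A)$ is a function of $a^\top\Pi a\in[0,1]$, where $a=(\alpha,\beta)/(3b^2)$, with Lipschitz constant $\Lambda=36b^6/\eta$. Its Bernstein polynomial of degree $D$ has uniform error at most $\Lambda/(2\sqrt D)$. Taking $D=(s\Lambda)^2$ gives a ridge polynomial $p$ with $|p-8b^2q|\le1$, within the stated time. $\square$

The next lemma is the core of the reduction.

**Lemma 5.** *Given a ridge polynomial $p$ on $\mathrm{Gr}_k$, one can compute in polynomial time rationals $\theta$ and $\rho>0$, positive rationals $\lambda_1,\dots,\lambda_{2J}$ for some $J\geq1$, and positive definite matrices $R_1,\dots,R_{2J}\in\mathbb Q^{2k\times2k}$ with the following property. Let $C=\bigoplus_j\lambda_jI_{2k}$, and obtain $Z$ by stacking square matrices $Z_j$ with $Z_j^\top Z_j=R_j$. Then*

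$$\big|\sigma_{2kJ}(C+Z\Pi Z^\top)-\theta-\rho\,p(\Pi)\big|\le\rho\qquad\text{for all }\Pi\in\mathrm{Gr}_k.$$

*Proof.* We approximate $p$ by a sum of fractions. The upper half of the spectrum of $C$ will supply their denominators, and the lower half their numerators.

**Fractions.** For $\delta>0$, $u\in[0,1]$ and an integer $e\ge0$, partial fractions give

$$\frac1{e!\,\delta^e}\sum_{i=0}^e(-1)^i\binom ei\frac{u}{1+\delta iu}=\frac{u^{e+1}}{\prod_{i=1}^e(1+\delta iu)}.$$

The right-hand side differs from $u^{e+1}$ by at most $\delta e^2$. Apply this to every non-constant monomial of every polynomial in $p$, adding a term with coefficient zero if there is none. For all $\delta$ below a computable threshold of polynomial bit length, we obtain

$$\Big|p(\Pi)-\gamma_0-\sum_{j=1}^J\frac{\gamma_ju_j}{1+\delta n_ju_j}\Big|\le\frac12,\qquad u_j=a_j^\top\Pi a_j.\tag{2}$$

Here $J$ is polynomially bounded, the $n_j$ are non-negative integers, and the vectors $a_j$ are those of $p$, listed with repetitions. Only the rational coefficients $\gamma_j$ depend on $\delta$.

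**Denominators.** For $i,j\in[J]$, set

$$\lambda_j=\frac j{2J},\qquad\lambda_{J+i}=i+1,\qquad\Gamma_{ji}=\frac1{\lambda_{J+i}-\lambda_j},\qquad\nu_j=1+\frac1{4J}\sum_i\Gamma_{ji}.$$

The Cauchy matrix $\Gamma$ is invertible. We can therefore compute symmetric matrices $F_i$, independent of $\delta$, such that $\sum_i\Gamma_{ji}F_i=\nu_jn_ja_ja_j^\top$ for all $j$.

Now fix a rational $\delta$ of polynomial bit length for which (2) holds and $\delta\|F_i\|<1/(4J)$ for all $i$. Define

$$R_{J+i}=\frac I{4J}+\delta F_i,\qquad N(z)=I+\sum_{i=1}^J\frac{R_{J+i}}{\lambda_{J+i}-z}.$$

Each $R_{J+i}$ is positive definite and has norm at most $1/(2J)$. Hence

$$\|N(z)-I\|\le\tfrac12\ \text{ for complex }|z|\le1,\qquad N(\lambda_j)=\nu_j(I+\delta n_ja_ja_j^\top)\ \text{ for }j\in[J].\tag{3}$$

**Numerators.** For $j\in[J]$, let

$$Q_j=\nu_j\gamma_ja_ja_j^\top+(|\gamma_j|+1)N(\lambda_j).$$

Since $\|a_j\|\le1$ and $\nu_j\ge1$, we have $Q_j\succeq I$. Write $\Pi=VV^\top$ with $V^\top V=I_k$, so that $\|V^\top a_j\|^2=u_j$. By (3),

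$$\operatorname{tr}\Big((V^\top N(\lambda_j)V)^{-1}V^\top Q_jV\Big)=\frac{\gamma_ju_j}{1+\delta n_ju_j}+(|\gamma_j|+1)k.\tag{4}$$

Thus the multiple of $N(\lambda_j)$ that makes $Q_j$ positive definite only adds a constant. This is what allows coefficients $\gamma_j$ of both signs. Put

$$M=4\sum_{j=1}^J\operatorname{tr}Q_j,\qquad\rho=\frac1{2kM^2},\qquad R_j=\rho Q_j\quad(j\in[J]).$$

**The eigenvalue sum.** We have $Z^\top(C-zI)^{-1}Z=\sum_{j=1}^{2J}R_j/(\lambda_j-z)$. The identity $\det(I+AB)=\det(I+BA)$ therefore gives

$$\det(C+Z\Pi Z^\top-zI)=\det(C-zI)\cdot\det(V^\top N(z)V)\cdot\det(I+\rho E(z)),$$

where

$$E(z)=(V^\top N(z)V)^{-1}\sum_{j=1}^J\frac{V^\top Q_jV}{\lambda_j-z}.$$

By (3), the middle factor is holomorphic and non-zero on the closed unit disc. On the unit circle, $\|E(z)\|\le M$ and $\rho M\le1/2$. Near this circle, the last factor thus has the single-valued logarithm

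$$\psi(z)=\sum_{e\ge1}\frac{(-1)^{e+1}\rho^e}{e}\operatorname{tr}E(z)^e.$$

On the circle itself, $|\psi(z)-\rho\operatorname{tr}E(z)|\le k\rho^2M^2=\rho/2$.

By the argument principle, $C+Z\Pi Z^\top$ has as many eigenvalues in the unit disc as $C$ does, namely $2kJ$. As the matrix is positive definite, these are its smallest eigenvalues. Their sum is

$$2k\sum_{j=1}^J\lambda_j+\frac1{2\pi\mathrm i}\oint z\psi'(z)\,dz=2k\sum_{j=1}^J\lambda_j-\frac1{2\pi\mathrm i}\oint\psi(z)\,dz.$$

Replacing $\psi$ by $\rho\operatorname{tr}E$ changes this value by at most $\rho/2$. By the residue theorem, $-\frac1{2\pi\mathrm i}\oint\operatorname{tr}E(z)\,dz$ is the sum of the left-hand sides of (4). Together with (2), this proves the lemma for

$$\theta=2k\sum_{j=1}^J\lambda_j+\rho\Big(k\sum_{j=1}^J(|\gamma_j|+1)-\gamma_0\Big).\qquad\square$$

It remains to realize $C$ and $Z$ on a prescribed graph.

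**Lemma 6.** *There is an absolute constant $c_0$ such that the following holds for SUM and SPECTRAL aggregation. Suppose we are given a formula with $n$ variables, an integer $k\ge1$, and a graph with*

$$\kappa\ge2k+1\qquad\text{and}\qquad\operatorname{rank}S\ge(2nk2^{n/k^2})^{c_0}.$$

*In time $|\mathcal V|^{\mathcal O(1)}$, one can construct a gap instance on this graph that is a yes-instance if and only if the formula is satisfiable. It has depth $2k+2$ and two hidden dimensions, and all its vertices are labeled.*

*Proof.* Apply Lemmas 4 and 5, and put $m=4kJ$. For a sufficiently large $c_0$, we have $\operatorname{rank}S\ge m+2k+1$. Set $\mathcal Y=\mathcal V$, $X=I$, $d=2k+2$ and

$$\Delta_0=|\mathcal V|,\qquad\Delta_1=2kJ,\qquad\Delta_2=\dots=\Delta_{d-1}=2kJ+k,\qquad\Delta_d=m.$$

Since $\kappa\ge2k+1$, the vectors $\mathbf 1,S\mathbf 1,\dots,S^{2k}\mathbf 1$ are independent. For each $\ell\ge2$, the range of $O_\ell$ is therefore spanned by a unit vector $q_\ell$. As $S$ is symmetric, $\operatorname{rank}S^d=\operatorname{rank}S$, so $O_1$ has rank at least $m$. Choose a matrix $Q$ with $m$ orthonormal columns in the range of $O_1$. With $z_1,\dots,z_{2k}$ denoting the columns of $Z$, take the labels

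$$Y=QC^{1/2}+\sum_{i=1}^{2k}q_{i+1}z_i^\top.$$

For this instance, $e_0=0$, the intermediate layers are $2,\dots,2k+1$, and the matrices of Proposition 3 are exactly $C$ and $Z$. The set $\Omega$ consists of the projections of rank at least $k$. Eigenvalues are monotone in the positive semidefinite order, so the minimum is attained at rank $k$. Thus

$$\mathrm{OPT}=\min_{\Pi\in\mathrm{Gr}_k}\sigma_{2kJ}(C+Z\Pi Z^\top).$$

This is at most $\theta+3\rho$ if the formula is satisfiable, and at least $\theta+6\rho$ otherwise.

Finally, we make the labels rational. Exact Gram–Schmidt orthogonalization and $LDL^\top$ factorization determine $Y$ up to taking square roots, so we can compute $Y$ to any polynomial number of bits. The quantity $\sqrt{\mathrm{OPT}}$ is the distance from $Y$ to a fixed set containing 0. It is hence 1-Lipschitz in $Y$ and at most $\|Y\|_F$. We can therefore round $Y$ to polynomially many bits while changing OPT by at most $\rho$. Set $t=\theta+4\rho$ and $\varepsilon=\rho$. $\square$

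We can now prove the main result.

*Proof of Theorem 1.* Fix $G$, and put $k=\lfloor(\kappa-1)/2\rfloor$. For $\kappa\ge3$, we have $k\ge\kappa/4$. Given a formula with $n$ variables, apply Lemma 6 to $\lceil(2nk2^{n/k^2})^{c_0}\rceil$ disjoint copies of $G$. This is possible because the union has walk rank $\kappa$ and each copy adds at least 1 to $\operatorname{rank}S$.

The construction time and the instance length are $\mathcal O((n2^{n/k^2})^{c_1})$, where $c_1$ is absolute and only the hidden factor depends on $G$. An algorithm running in time $\mathcal O(L^{c\kappa^2})$ would thus decide satisfiability in time

$$\big(2^{16c_1n/\kappa^2}+2^{16cc_1n}\big)\cdot\operatorname{poly}(n).$$

Choose $\kappa_0\ge3$ and $c>0$ so that $16c_1/\kappa_0^2$ and $16cc_1$ are both smaller than $s_0$. This running time then contradicts ETH. $\square$

## 5 ALGORITHMIC UPPER BOUNDS AND TRACTABLE CLASSES

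SUPPLEMENTARY RESULT 1. Proposition 3 leaves only $\mathcal O(h^2)$ unknowns. However, a sum of many eigenvalues can have exponential algebraic degree, so real quantifier elimination does not directly give an efficient algorithm. We avoid this obstacle with a variant of Newman's (1964) rational approximation of $|x|$. Rational approximation plays a related role in the analysis of quantum impurity models by Bravyi & Gosset (2017).

**Theorem 7.** *For SUM, MEAN and bounded-degree SPECTRAL aggregation, the gap version of Lin-GNNT with $L_2$ error can be solved in time $L^{\mathcal O(h^2+1)}$, where $h\le\min(\kappa,d)$ is the number of intermediate layers.*

*Proof.* Compute rational approximations of $e_0$, $C$ and $Z$, keeping $C$ symmetric. By Weyl's inequalities, polynomially many bits ensure that the objective in Proposition 3 changes by at most $\varepsilon/8$ for every $\Pi$. After rescaling, we may assume that $A=C+Z\Pi Z^\top$ has norm at most $1/2$ for all $\Pi\in\Omega$. If $\mu_1,\dots,\mu_m$ are its eigenvalues, then

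$$\sigma_{m-r_1}(A)=\max_{|\tau|\le1/2}\Big(\sum_i\min(\mu_i,\tau)-r_1\tau\Big)=\max_{|\tau|\le1/2}\Big(\frac{\operatorname{tr}A+m\tau-\sum_i|\mu_i-\tau|}2-r_1\tau\Big).\tag{5}$$

Let $N\ge2$ be the least even integer with $m2^{-N}\le\varepsilon/4$, and define

$$f(x)=\prod_{j=0}^N(x+2^{-j})^N,\qquad R(x)=x\,\frac{f(x)-f(-x)}{f(x)+f(-x)}.$$

The function $R$ is even, and its denominator is positive on $\mathbb R$. For $x\in[0,1]$, put $\omega=f(-x)/f(x)\in[0,1]$. Then

$$0\le x-R(x)=\frac{2x\omega}{1+\omega}\le\min(x,2\omega).$$

If $x\ge2^{-N}$, some $2^{-j}$ in the product is within a factor of two of $x$, so $\omega\le3^{-N}$. It follows that $\big||x|-R(x)\big|\le2^{-N}$ on $[-1,1]$.

Let $\Phi(\Pi,\tau)$ be the expression maximized in (5), with $\sum_i|\mu_i-\tau|$ replaced by $\operatorname{tr}R(A-\tau I)$. This replacement causes an error of at most $\varepsilon/8$. The gap instance is therefore decided by the sentence

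$$\exists\,\Pi\in\Omega\ \ \forall\,\tau\in[-\tfrac12,\tfrac12]:\quad e_0+\Phi(\Pi,\tau)\le t+\varepsilon/2.$$

By the adjugate formula, $\Phi$ is a quotient of two polynomials in $\tau$ and the entries of the symmetric matrix $\Pi$, with positive denominator. Their degrees and coefficient lengths are polynomial in $L$. Interpolation computes them in time $L^{\mathcal O(h^2+1)}$. Membership in $\Omega$ is a single polynomial equation of degree $\mathcal O(h+1)$: sum the squares of the entries of $\Pi^2-\Pi$ and of the minors that must vanish.

Renegar (1992) showed that a sentence with two quantifier blocks of sizes $n_1,n_2$, and $s$ integer polynomials of degree at most $D$ and coefficient length $b$, can be decided in time $b^{\mathcal O(1)}(sD)^{\mathcal O(n_1n_2)}$. Here $s=\mathcal O(1)$, $n_1=\mathcal O(h^2+1)$ and $n_2=1$, which gives the claimed bound. $\square$

In particular, the gap version takes polynomial time under MEAN aggregation, on regular graphs, and at bounded depth. It also does so when all hidden layers have the same dimension, since then $h=0$. Binary search on $t$ approximates OPT itself within the same bounds.

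SUPPLEMENTARY RESULT 2. Taking $k=n$ in Lemma 6 gives a polynomial-time reduction whenever graphs of polynomially large walk rank are available.

**Corollary 8.** *Under SUM and SPECTRAL aggregation, the gap version of Lin-GNNT with $L_2$ error is NP-hard on paths, even with two hidden dimensions.*

*Proof.* Consider the path on $2N$ vertices, where $N\ge3$. Under SUM, the last non-zero entry of $(S-3I)^j\mathbf 1$ in the left half of the path is at position $j$, for $1\le j\le N$. Under SPECTRAL, that of $(S-I)^j\mathbf 1$ is at position $j+1$, for $1\le j<N$. Both claims hold for $j=1$ by inspection. They follow for larger $j$ because $S$ is tridiagonal with positive off-diagonal entries.

Thus $\kappa\ge N-1$. Every graph has $\operatorname{rank}S\ge\kappa-1$, so Lemma 6 applies with $k=n$ and $N=n^{\mathcal O(1)}$. $\square$

A graph class is *hereditary* if it is closed under taking induced subgraphs. In such classes, the walk rank cannot grow slowly. We prove the following lemma in Appendix A.

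**Lemma 9.** *Under SUM aggregation, a hereditary class either has bounded walk rank or contains, for every $N$, a graph with $\mathcal O(N^2)$ vertices and walk rank at least $N-1$.*

**Theorem 10.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The gap version of Lin-GNNT with SUM aggregation and $L_2$ error is polynomial-time solvable on a hereditary class if and only if the class has bounded walk rank.*

*Proof.* If the walk rank is bounded, apply Theorem 7. Otherwise, Lemma 9 supplies for each $n$ a graph of polynomial size that meets the conditions of Lemma 6 with $k=n$. With this graph as advice, a polynomial-time training algorithm would decide satisfiability. $\square$

SUPPLEMENTARY RESULT 3. Finally, each of the two assumptions in Theorem 10 of Ganian et al. (2025) suffices for tractability by itself.

**Theorem 11.** *For SUM, MEAN and bounded-degree SPECTRAL aggregation, Lin-GNNT with $L_2$ error is polynomial-time solvable if $t=0$, and also if $\Delta_\ell\ge\Delta_d$ for all $\ell\in[d]$.*

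*Proof.* By Proposition 2, $\mathrm{OPT}=0$ if and only if $e_0=0$ and, for each $\ell$, the rows of $Y_1,\dots,Y_\ell$ span a space of dimension at most $r_\ell$. Gaussian elimination checks these conditions. In the second case, every $r_\ell$ equals $m$, so $\mathrm{OPT}=e_0$. $\square$

## 6 CONCLUDING REMARKS

The hardness we found needs three features of a linear GNN at once: biases, an irregular graph, and hidden layers of two different dimensions. If any one is absent, training reduces to an eigenvalue computation. When all three are present, the graph lets the biases of different layers act independently, and the walk rank counts how many can do so.

Several questions remain. Our reductions use an exponentially small tolerance, and we make no claim about the optimal running time at inverse-polynomial accuracy. Theorem 7 also does not decide the problem without a tolerance, which already requires comparing sums of algebraic numbers when $\kappa=1$. Finally, we leave open the classification of hereditary classes of unbounded degree under SPECTRAL aggregation.

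## A APPENDIX: PROOF OF LEMMA 9

We use the following structure theorem of Balogh et al. (2000; 2005); see also Atminas et al. (2016). Its two cases correspond to infinite and finite *distinguishing number*. Every hereditary class $\mathcal C$ satisfies one of the following.

**(A)** Either $\mathcal C$ or its class of complements contains one of seven classes:

- the disjoint unions of cliques;
- the bipartite chain graphs;
- the threshold graphs;
- one of four classes of graphs that split into *centers* and *leaves*, with each leaf adjacent to at most one center. There is one class for each way of prescribing the two sets to be cliques or independent sets.

**(B)** There is a constant $c$ such that every graph in $\mathcal C$, after the deletion of at most $c$ vertices, has a partition into at most $c$ parts with the following property. Inside each part, and between any two parts, either the edges or the non-edges form a graph of maximum degree at most $c$.

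*Proof of Lemma 9.* **Case (A).** The span of the vectors $S^j\mathbf 1$ is the smallest $\boldsymbol A$-invariant subspace containing $\mathbf 1$. It is unchanged by complementation, which replaces $\boldsymbol A$ by $\mathbf 1\mathbf 1^\top-I-\boldsymbol A$. It thus suffices to treat the seven classes.

For disjoint cliques of sizes $1,\dots,N$, the vector $S^j\mathbf 1$ equals $i^j$ on the $i$th clique. Hence $\kappa=N$.

For chain and threshold graphs, take vertices $u_i,v_i$ for $i\in[N]$, and join $u_i$ to $v_j$ whenever $j\le i$. Let the $u_i$ form an independent set ($\alpha=0$) or a clique ($\alpha=1$). Write $(f,g)$ for the vector with values $f(i)$ at $u_i$ and $g(i)$ at $v_i$. Then

$$\boldsymbol A(f,g)=\Big(\sum_{j\le i}g(j)+\alpha\sum_{j\ne i}f(j),\ \ \sum_{j\ge i}f(j)\Big).$$

If $f$ and $g$ are polynomials in $i$ of degree exactly $e$, both new components are polynomials of degree exactly $e+1$. Hence $\kappa\ge N$.

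For the remaining four classes, take $N$ centers and give the $i$th center $i$ leaves. Let $\alpha,\beta\in\{0,1\}$ indicate whether the centers and the leaves, respectively, form a clique. Write $(f,g)$ for the vector with value $f(i)$ at the $i$th center and $g(i)$ at its leaves. Then

$$\boldsymbol A(f,g)=\Big(i\,g(i)+\alpha\sum_{j\ne i}f(j),\ \ f(i)+\beta\Big(\sum_jj\,g(j)-g(i)\Big)\Big).$$

The $2N$ vectors $(1,0),(0,1),(i,0),(0,i),\dots,(0,i^{N-1})$ are independent. Except for the last, $\boldsymbol A$ maps each of them to its successor plus a combination of itself and its predecessors. Since $\mathbf 1$ is the sum of the first two, $\kappa\ge2N-1$.

**Case (B).** Make each deleted vertex a part of its own, and refine the other parts by adjacency to these vertices. After increasing $c$, we may thus assume that no vertex is deleted.

Color the vertices by their parts. For each pair of colors, possibly equal, choose the edges or the non-edges as in (B), and let $F$ be the union of the chosen graphs. Then $F$ has maximum degree at most $c^2$, and $S=S_0+T$ with the following properties:

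- Each entry of $S_0$ depends only on the colors of its row and column.
- The matrix $T$ is supported on the diagonal and on the edges of $F$. There, its entries depend only on the colors.
- The entries of $T$ on edges of $F$ are $\pm1$.

Suppose first that the components of $F$ have bounded size throughout $\mathcal C$. The color-preserving automorphisms of $F$ then have a bounded number of vertex orbits. They preserve $S$, so each $S^j\mathbf 1$ is constant on these orbits. Hence the walk rank is bounded.

Otherwise, since the graphs $F$ have bounded degree, they contain arbitrarily long induced paths. Cut a sufficiently long one into blocks of $N$ vertices, discarding one vertex between consecutive blocks. By the pigeonhole principle, some $N$ blocks have the same color sequence. Keep only the first $i$ vertices $v_{i,1},\dots,v_{i,i}$ of the $i$th such block. The induced subgraph on the kept vertices belongs to $\mathcal C$ and has $N(N+1)/2$ vertices. From now on, $S=S_0+T$ refers to this subgraph.

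For $a\le i<N$, put

$$g_j(i,a)=(S^j\mathbf 1)(v_{N,a})-(S^j\mathbf 1)(v_{i,a}).$$

Let $T_{a,a'}$ denote the entry of $T$ between positions $a$ and $a'$ of a block, which is the same in all blocks containing both positions. The contributions of $S_0$ cancel because $v_{N,a}$ and $v_{i,a}$ have the same color. Therefore

$$g_{j+1}(i,a)=\sum_{\substack{1\le a'\le i\\|a'-a|\le1}}T_{a,a'}\,g_j(i,a')+[a=i]\;T_{i,i+1}\,(S^j\mathbf 1)(v_{N,i+1}).$$

Starting from $g_0=0$, induction shows that $g_j(i,a)=0$ for $j\le i-a$, and that $g_j(i,a)=\pm1$ for $j=i-a+1$. The matrix $(g_j(i,1))_{1\le i,j<N}$ is thus triangular with non-zero diagonal. Hence $S\mathbf 1,\dots,S^{N-1}\mathbf 1$ are independent, and $\kappa\ge N-1$. $\square$
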